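# The failure of Peano's theorem and an exact solvability criterion for semilinear Darboux–Goursat systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We add a term $a(x,y)\sigma(z_x)$ to a scalar linear Darboux–Goursat system, where $\sigma$ is continuous and grows at most linearly. We prove that an absolutely continuous solution exists for all bounded measurable coefficients if and only if the associated ordinary equations along characteristics have unique solutions. If they do not, then every Polish space, including the empty one, is homeomorphic to the solution set for suitable continuous coefficients. When $\sigma(p)=\omega(|p|)$ and $\omega$ is a concave modulus violating Osgood's condition, the coefficients can be taken of class $C^\infty$, and even local solutions may fail to exist. As a consequence, we obtain a one-dimensional wave equation with smooth coefficients and a square-root nonlinearity whose Cauchy problem has no local weak solution.

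## 1. Introduction

Consider an ordinary control system
$$\dot x=f(t,x,u),\qquad x(0)=x_0. \tag{1.1}$$
If $f$ is bounded and continuous, each measurable control generates a nonempty, compact and connected set of absolutely continuous trajectories. Existence and compactness come from the Ascoli–Arzelà theorem, and uniqueness plays no part in them.

Idczak and Walczak [9] proved an Ascoli–Arzelà theorem for absolutely continuous functions of two variables. They used it to obtain optimal controls for linear Darboux–Goursat systems. Their starting point is that every control has a trajectory. We ask whether this remains true when linearity is replaced by continuity. In other words, does Peano's theorem hold for
$$z_{xy}=f(x,y,z,z_x,z_y) \tag{1.2}$$
in the class of absolutely continuous functions?

The answer is negative. We determine exactly when it is negative for the scalar system
$$z_{xy}=A_0z+A_1z_x+A_2z_y+a\,\sigma(z_x)+b\quad\text{a.e. on }K=[0,1]^2, \tag{1.3}$$
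$$z(\cdot,0)\equiv0,\qquad z(0,\cdot)\equiv0. \tag{1.4}$$
The coefficients $A_0,A_1,A_2,a,b$ are functions of $(x,y)$. Throughout, $\sigma:\mathbb R\to\mathbb R$ is continuous and $|\sigma(p)|\le L(1+|p|)$ for some $L\ge1$. The decisive condition is the following.

**(U)** For all $\alpha_1,\alpha_2,\alpha_3\in L^\infty(0,1)$ and $p_0\in\mathbb R$, the problem
$$p'=\alpha_1(y)p+\alpha_2(y)\sigma(p)+\alpha_3(y),\qquad p(0)=p_0, \tag{1.5}$$
has at most one solution on $[0,1]$.

Our main result, Theorem 5.1, is a dichotomy. Under (U), the solution set of (1.3), (1.4) is nonempty and compact for all bounded measurable coefficients. Without (U), suitable continuous coefficients make it homeomorphic to any prescribed Polish space. It can be empty, consist of two points, or be a copy of the irrationals.

More can be said under the following condition, which holds for $\sigma(p)=\sqrt{|p|}$.

**(P)** $\sigma(0)=0$, $\sigma$ is locally Lipschitz on $\mathbb R\setminus\{0\}$ and positive on $(0,1]$, and $\int_0^1dp/\sigma(p)<\infty$.

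In this case the coefficients can be of class $C^\infty$. Nonexistence can be made to hold on every rectangle at the origin and to persist after a suitable control term is added (Theorem 5.2). It follows that, for each concave modulus $\omega$ and $\sigma(p)=\omega(|p|)$, Osgood's uniqueness condition is necessary and sufficient for *existence* for all coefficients (Corollary 5.6).

Equation (1.2) has a long history. Hartman and Wintner [8] obtained classical solutions for bounded continuous $f$ that is Lipschitz in $(z_x,z_y)$. They also showed that continuity alone does not give a classical solution. For existence under conditions of Osgood or Kamke type, see [14]. Generalized solutions were studied in [4, 11].

Passing to absolutely continuous solutions removes the simplest obstruction, namely the lack of a solution of $p_y=f(x,y,p)$ that is continuous in $x$. Indeed, the scalar problem $z_{xy}=f(x,y,z_x)$ with bounded continuous $f$ is always solvable in this class, since maximal solutions depend measurably on $x$. We know of no earlier example of (1.2) with bounded continuous $f$ and no absolutely continuous solution. When $f$ does not depend on the derivatives, the solution set is compact and acyclic [3]; see also [6]. Danilova and Matveev [2] found a different effect of the derivatives: under their assumptions, existence of optimal controls for all state costs forces $f$ to be affine in each of them.

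The closest negative results concern ordinary equations in infinite-dimensional Banach spaces. There Peano's theorem fails [5, 15], and solution funnels can have arbitrary analytic cross-sections [7]. In those constructions the vector field may be designed freely. Here the nonlinearity is one prescribed scalar function, and different characteristics interact only through the linear term $A_0z$. We share with [15] the idea of infinitely many stages accumulating at the initial time. We also borrow from reversible computation [1] the device of computing a quantity, copying it, and undoing the computation.

Section 3 contains the existence theorem, which is proved by a standard fixed point method. In Section 4, we show that nonuniqueness in (1.5) lets equations with arbitrarily small coefficients perform a large class of nonlinear operations on the profile $z_x(\cdot,y)$. In Section 5, such operations are placed in strips accumulating at $y=0$. In the example without solutions, each strip tests whether the rescaled profile is nearly $\{0,1\}$-valued and weakly close to $1/2$. A profile that passes is almost unchanged, and every output passes the next test. A solution would therefore yield, as $y\to0$, a characteristic function equal to $1/2$. Section 6 treats the wave equation and a gas filter.

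## 2. Preliminaries

The absolutely continuous functions satisfying (1.4) are the functions $z(x,y)=\int_0^x\int_0^y l$ with $l\in L^1(K)$ (cf. [12, 13]). They form a separable Banach space $AC_0$ with the norm $\|l\|_{L^1}$. Solutions of (1.3), (1.4), on $K$ or on a smaller rectangle, are always understood in this sense.

Put $p=z_x$ and $(Vp)(x,y)=\int_0^xp(s,y)\,ds$. If $A_2=0$ and a perturbation $e$ is added, then (1.3) becomes
$$p_y=A_0Vp+A_1p+a\sigma(p)+b+e. \tag{2.1}$$
A solution of (2.1) on $[0,x_*]\times[y',y'']\subset K$ is a function $p(x,y)=P(x)+\int_{y'}^yl(x,t)\,dt$, with $P$ and $l$ integrable, that satisfies (2.1) a.e. We call $P$ its *initial profile*. Conditions (1.4) correspond to $y'=0$ and $P=0$. Set
$$L_0=2L+4,\qquad \varepsilon_0=1/(4L_0).$$

**Lemma 2.1.** *If $A_0,A_1,a,b,e$ are bounded by $\varepsilon\le\varepsilon_0$ and $|P|\le1/2$, then every solution of (2.1) satisfies $|p_y|\le L_0\varepsilon$. In particular, $|p-P|\le L_0\varepsilon$ and $|p|\le 3/4$.*

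**Proof.** The function $Vp$ is bounded. Gronwall's inequality on vertical lines shows that $M=\operatorname{ess\,sup}|p|$ is finite. We have
$$|p_y|\le\varepsilon(L+2)(1+M)\le(1+M)/8.$$
Thus $M\le\frac12+\frac18(1+M)$. Hence $M<1$, and the assertion follows. ∎

**Definition 2.2.** A function $g(p)=\alpha_1p+\alpha_2\sigma(p)+\alpha_3$, with constant $\alpha_i$, is *regular* if $g=wh$ on $[-1,1]$, where $w$ is continuous and has no zero, and $h$ is Lipschitz. A *step* on the strip $y'\le y\le y''$ is an equation of one of the two types
$$\text{(I)}\quad p_y=\beta(y)c(x)g(p),\qquad\qquad\text{(II)}\quad p_y=\beta(y)c(x)Vp.$$
Here $g$ is regular, $c\in C^\infty[0,1]$, $\beta\in C_c^\infty(y',y'')$, $\beta\ge0$ and $\int\beta=1$. A *chain* consists of finitely many steps placed in adjacent strips.

A chain is an equation (2.1) with $e=0$ whose coefficients are smooth and vanish near its lower and upper edges. A step of type I with $g=1$ translates the profile by $c$.

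**Lemma 2.3.** *Let the coefficients of a chain be bounded by $\varepsilon_0$, and let $|P|\le1/2$.*

(i) *There is exactly one solution with initial profile $P$. Its values for $x\le x_*$ depend only on $P|_{[0,x_*]}$. Each map $P\mapsto p(\cdot,y)$ is Lipschitz in $L^1$.*

(ii) *If a term $e$ with $|e|\le\delta\le\varepsilon_0$ is added, then any solution for $0\le x\le x_*$ with initial profile $P$ differs from the unperturbed one by at most $\mathrm{const}\cdot\delta$. The constant depends only on the chain.*

**Proof.** By Lemma 2.1, only values in $[-1,1]$ occur. In a step of type I, use the bi-Lipschitz $C^1$ coordinate $q=\int_0^p dv/w(v)$. Then
$$q_y=\beta c\,h(p)+e/w(p),$$
and $h(p)$ is a Lipschitz function of $q$. A step of type II is linear, and $V$ is bounded on $L^1$ and on $L^\infty$. In both cases the assertions follow from Picard's theorem and Gronwall's inequality. ∎

The map $S$ sending the initial profile to the final one is the *transition map* of the chain. It is unchanged when the chain is compressed affinely into a thinner strip. The *reversed chain* is obtained by reflecting $y$ and changing the sign of each $c$. It undoes the original chain.

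We call a chain *scalar* if all its steps are of type I with constant $c$. Such a chain acts pointwise, through an increasing function $\Phi$ on $[-\frac12,\frac12]$.

## 3. On the existence of a solution

**Theorem 3.1.** *Let $A_0,A_2$ be measurable and bounded by $M\ge1$. Let $g(x,y,p)$ be measurable in $(x,y)$ and continuous in $p$, with $|g|\le M(1+|p|)$. Suppose that, for a.e. $x$ and every $w\in L^\infty(0,1)$, the problem*
$$p'=g(x,y,p)+w(y),\qquad p(0)=0, \tag{3.1}$$
*has at most one solution. Then the solutions of $z_{xy}=A_0z+A_2z_y+g(x,y,z_x)$ form a nonempty compact subset of $AC_0$.*

**Proof.** Put $E(x,y)=e^{8M(x+y)}$ and $Y=\{l\in L^2(K):|l|\le4ME\}$. In the weak topology, $Y$ is compact, convex and metrizable. For $l\in Y$, let $z=\int_0^x\int_0^yl$ and $w=A_0z+A_2z_y$. Then $|w|\le ME$.

Let $p(x,\cdot)$ be the solution of (3.1) with forcing term $w(x,\cdot)$. By uniqueness, it is the limit of the Tonelli approximations, so $p$ is jointly measurable. Since $|p_y|\le M|p|+2ME$, Gronwall's inequality gives $|p|\le 2E/7$. Hence $\Psi(l):=p_y$ belongs to $Y$.

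Suppose that $l_n\rightharpoonup l$ in $Y$. For a.e. $x$ we then have $w_n(x,\cdot)\rightharpoonup w(x,\cdot)$. The functions $p_n(x,\cdot)$ are equi-Lipschitz, and each of their uniform limit points solves (3.1). Thus $p_n(x,\cdot)\to p(x,\cdot)$ uniformly. Integrating over rectangles gives $\Psi(l_n)\rightharpoonup\Psi(l)$. The Schauder–Tychonoff theorem provides a fixed point of $\Psi$, and hence a solution.

Next, every solution has $l=z_{xy}\in Y$. To see this, put
$$Jl=M\Big(\int_0^x\!\!\int_0^yl+\int_0^xl+\int_0^yl\Big).$$
This positive operator has norm at most $3/8$ on $L^1(K,E^{-1}dx\,dy)$. We have $|l|\le M+J|l|$ and $M+J(4ME)\le4ME$. So $v=(|l|-4ME)^+$ satisfies $v\le Jv$, and $v=0$.

Finally, any sequence of solutions has a subsequence for which $l_n\rightharpoonup l=\Psi(l)$. By the above, $A_0z_n+g(\cdot,\cdot,p_n)$ converges in $L^1(K)$. The functions $q_n=(z_n)_y$ solve the linear equations
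$$(q_n)_x=A_2q_n+A_0z_n+g(\cdot,\cdot,p_n),\qquad q_n(0,\cdot)=0,$$
so they also converge in $L^1(K)$. Therefore $l_n\to l$ in $L^1(K)$. ∎

## 4. Relays; realizable transformations of profiles

Fix $m\in\{0,\infty\}$. The letter $\mathcal U$ denotes a neighbourhood of zero in $C^m(K)^4$, always so small that its elements are bounded by $\varepsilon_0$. A chain on $K$ *lies in* $\mathcal U$ if $(A_0,A_1,a,b)\in\mathcal U$.

Given $\mathcal U$ and $n$, there is $\mathcal U'$ such that any $n$ chains from $\mathcal U'$, compressed to height $1/n$ and stacked, form a chain in $\mathcal U$. The same is true if some of them are first reversed or multiplied by a fixed smooth function of $x$.

Nonuniqueness enters through the following property.

**(H$_m$)** For every $\mathcal U$ there are $d>0$, positive numbers $r_n\to0$, and scalar chains in $\mathcal U$ whose maps satisfy $\Phi_n(r_n)-\Phi_n(-r_n)\ge d$.

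**Lemma 4.1.** (i) *Condition (P) implies (H$_\infty$), with chains for which $A_1=0$.*

(ii) *If (U) fails, then $\sigma(p_0+\cdot)$ satisfies (H$_0$) for some $p_0$.*

**Proof.** (i) Use one step with a fixed $\beta$, with $c=1$, and with $g=\kappa\sigma-\nu$, where $0<\nu\le\kappa$. For small $\kappa$ it lies in $\mathcal U$.

This $g$ is regular. Indeed, $g<0$ on some interval $[-s,s]$. Take the continuous function $h$ that equals $g$ outside this interval and is affine on it. Put $w=g/h$ on the interval and $w=1$ elsewhere.

Given $r\in(0,\frac12)$, choose $\nu\le\frac\kappa2\min_{[r,1]}\sigma$. Since $g(0)<0$, we have $\Phi(-r)\le0$. The solution starting at $r$ satisfies $p'\ge\frac12\kappa\beta\sigma(p)$, so
$$\int_0^{\Phi(r)}\frac{dp}{\sigma(p)}\ge\frac\kappa2.$$
Thus $\Phi(r)$ has a positive lower bound independent of $r$.

(ii) After translating $y$ and $p$, we have two solutions of an equation $p'=G(y,p)$ of the form (1.5), with $p_1(0)=p_2(0)=0$ and $p_1<p_2$ on some interval $(0,t_1]$. Put
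$$\bar p=\tfrac12(p_1+p_2),\qquad \rho=\tfrac12(p_2-p_1),\qquad \tilde G(y,p)=G(y,p)+p-\bar p(y).$$
Then $p_2'=\tilde G(y,p_2)-\rho$ and $p_1'=\tilde G(y,p_1)+\rho$.

Let $0<s<t\le t_1$, and let $p$ solve $p'=\tilde G(y,p)$ with $p(s)=p_2(s)$. The function $\rho$ is bounded away from zero on $[s,t]$, and $\sigma$ is locally uniformly continuous. Hence $(p-p_2)'>0$ a.e. where $|p-p_2|$ is sufficiently small. It follows that $p\ge p_2$ on $[s,t]$. Likewise, every solution starting at $p_1(s)$ stays at or below $p_1$.

Let $M$ bound the three coefficients of $\tilde G$, and put $M'=M(2L+2)+1$. Divide $[s,t]$ into $2j$ equal parts. On each part, replace the coefficients by their means, and add $+M'$ and $-M'$ alternately. The resulting functions $g_1,\dots,g_{2j}$ have no zero on $[-1,1]$, so they are regular.

As $j\to\infty$, the new coefficients converge weakly$^*$ to those of $\tilde G$. For small $t$, the solutions starting at $p_1(s)$ and $p_2(s)$ remain in $[-\frac12,\frac12]$ and are equi-Lipschitz. Their uniform limit points solve $p'=\tilde G$. Consequently, for large $j$, their values at time $t$ differ by at least $\rho(t)$.

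Now put the translation by $\bar p(s)$ in the lower half of $K$. In the upper half put $2j$ steps of equal height, with the functions $g_i$, with $c=(t-s)/(2j)$, and with $\beta\le8j$. These steps reproduce the flow just described. The coefficients of the chain are $O(t)$, uniformly in $s$ and $j$, and
$$\Phi(\rho(s))-\Phi(-\rho(s))\ge\rho(t).$$
Fix $t$ small and let $s\to0$. ∎

For the rest of this section we assume (H$_m$). All further chains are built from those in (H$_m$), translations, and steps of type II. In case (P) they therefore have $A_1=0$.

**Lemma 4.2.** *For every $\mathcal U$ there are arbitrarily small numbers $\Lambda>0$ with the following property. For each $\eta>0$ there is $\mu_0\in(0,\frac12)$ such that, for each $\mu\in(0,\mu_0)$, some scalar chain in $\mathcal U$ satisfies*
$$\begin{aligned}
-\eta\le\Phi(p)/\Lambda&\le1+\eta&&\text{for }|p|\le\mu_0,\\
|\Phi(p)/\Lambda|&\le\eta&&\text{for }-\mu_0\le p\le-\mu,\\
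|\Phi(p)/\Lambda-1|&\le\eta&&\text{for }\mu\le p\le\mu_0.
\end{aligned} \tag{4.1}$$

We call such a chain a *relay*, and we call $\Lambda$ a *level* for $\mathcal U$. It is essential that $\Lambda$ does not depend on $\eta$ or $\mu$.

**Proof.** Apply (H$_m$) to a smaller neighbourhood, whose elements are bounded by a small $\varepsilon$. By Helly's theorem, we may assume that $\Phi_n$ converges pointwise to a nondecreasing function $\Phi_\infty$. Lemma 2.1 gives $|\Phi_\infty(p)-p|\le L_0\varepsilon$. Hence
$$d\le\Lambda:=\Phi_\infty(0+)-\Phi_\infty(0-)\le2L_0\varepsilon.$$
Choose $\mu_0$ so that $|\Phi_\infty(\pm\mu_0)-\Phi_\infty(0\pm)|\le\eta\Lambda/2$. Given $\mu$, choose $n$ so that $|\Phi_n-\Phi_\infty|\le\eta\Lambda/2$ at $\pm\mu$ and $\pm\mu_0$. Follow the $n$th chain by the translation by $-\Phi_\infty(0-)$. Monotonicity gives (4.1). The resulting chain lies in $\mathcal U$ if the first neighbourhood was small enough. ∎

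**Definition 4.3.** A Lipschitz map $T:L^\infty(0,1)\to L^\infty(0,1)$ is *realizable* if, for all $R,\varepsilon>0$ and $\mathcal U$, and for every sufficiently small $\lambda>0$, there is a chain in $\mathcal U$ with
$$\|\lambda^{-1}S(\lambda P)-TP\|_\infty\le\varepsilon\qquad\text{whenever }\|P\|_\infty\le R.$$

For $0\le\xi<1$, let $\mathcal F_\xi$ be the set of Lipschitz functionals $\theta$ on $L^\infty(0,1)$ with two properties. First, $\theta(P)$ depends only on $P|_{[0,\xi]}$. Second, $P\mapsto P+c\,\theta(P)$ is realizable for every smooth $c$ supported in $(\xi,1]$.

Translations by smooth functions are realizable. So are compositions of realizable maps, and Lipschitz maps that are limits of realizable maps uniformly on bounded sets.

**Lemma 4.4.** *If $h:\mathbb R\to\mathbb R$ is Lipschitz and $0\le s\le\xi$, then the functional $\int_0^sh(P(x))\,dx$ belongs to $\mathcal F_\xi$.*

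**Proof.** Fix $c$, $R\ge1$, $\varepsilon$ and $\mathcal U$. Choose $\xi'$ with $\xi<\xi'<\min\operatorname{supp}c$. Choose a smooth $\chi:[0,1]\to[0,1]$ equal to $1$ near $[0,\xi]$ and to $0$ on $[\xi',1]$. The constants in $O(\cdot)$ below depend only on $R,h,c$.

Let $n$ be large, and put
$$\eta=\frac1{2n},\qquad t_i=-R+\frac{2Ri}n,\qquad h_i=h(t_i)-h(t_{i-1}).$$
We may assume that $\chi=1$ on $[0,s+\eta]$. Take a smooth $\tau:[0,1]\to[0,1]$ equal to $1$ on $[0,s]$ and to $0$ on $[s+\eta,1]$. Set
$$\varphi_0=(R+1)\chi,\qquad\varphi_i=\varphi_0-(R+1-t_i)\tau\quad(1\le i\le n).$$
We use a relay with accuracy $\eta$ and with $\mu=\eta\lambda$, where $(2R+1)\lambda\le\mu_0$. Let $\Pi(\varphi,\kappa)$ be the following block:

1. the translation by $-\lambda\varphi$;
2. the relay, with its coefficients multiplied by $\chi(x)$;
3. the step $p_y=\beta\kappa cVp$;
4. the reverse of part 2;
5. the translation by $\lambda\varphi$.

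On $[0,\xi']$, part 3 does nothing, so the block restores the initial profile $\lambda P$ exactly. On $[\xi',1]$, only part 3 acts. There it reads
$$p_y=\beta\kappa c\,\big(G(\varphi)+V'p\big),\qquad G(\varphi)=\int_0^{\xi'}\Phi_x\big(\lambda(P(x)-\varphi(x))\big)\,dx.$$
Here $V'$ denotes integration from $\xi'$, and $\Phi_x$ is the map of part 2 at the point $x$.

Put $\kappa_i=\lambda h_i/\Lambda$ and $W_i=\kappa_icV'$. Apply $\Pi(\varphi_i,\kappa_i)$ and then $\Pi(\varphi_0,-\kappa_i)$. On $[\xi',1]$ the two blocks act as
$$p\mapsto e^{W_i}p+G(\varphi_i)\int_0^1e^{tW_i}\kappa_ic\,dt,\qquad p\mapsto e^{-W_i}p-G(\varphi_0)\int_0^1e^{-tW_i}\kappa_ic\,dt.$$
Their composition adds to the profile exactly
$$\big(G(\varphi_i)-G(\varphi_0)\big)\int_0^1e^{-tW_i}\kappa_ic\,dt. \tag{4.2}$$

Outside $[0,s+\eta]$ we have $\varphi_i=\varphi_0$, so the contributions of this region to the difference cancel. On $[0,s+\eta]$ we have $\Phi_x=\Phi$. Thus (4.1) gives
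$$\frac{G(\varphi_i)-G(\varphi_0)}\Lambda=\int_0^sH_i(x)\,dx+O(\eta),\qquad H_i=\frac{\Phi(\lambda(P-t_i))}{\Lambda}.$$
The functions $H_i$ take values in $[-\eta,1+\eta]$. They are within $\eta$ of $1$ where $P\ge t_i+\eta$, and within $\eta$ of $0$ where $P\le t_i-\eta$. Each value $P(x)$ is within $\eta$ of at most one $t_i$. Therefore
$$\sum_{i=1}^nh_iH_i(x)=h(P(x))-h(-R)+O(1/n).$$

Apply all $n$ pairs of blocks, and then translate by $\lambda sh(-R)c$. The increments (4.2) add up, and we obtain
$$\lambda^{-1}S(\lambda P)=P+c\int_0^sh(P)\,dx+O(1/n)+O(\lambda/\Lambda).$$

It remains to order the choices. First fix $n$ so that the first error is below $\varepsilon/2$. This fixes the functions $\varphi_i$ and the number $10n+1$ of parts. Next choose a neighbourhood for the relay so small that the stacked relays lie in $\mathcal U$. Fix a level $\Lambda$ for it and the corresponding $\mu_0$. As $\lambda\to0$, the second error tends to zero, and the coefficients of all the other parts tend to zero in $C^\infty$. ∎

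**Lemma 4.5.** *The set $\mathcal F_\xi$ is a vector space containing the constants. It contains every Lipschitz functional that is a limit of its elements uniformly on bounded sets. If $\theta\in\mathcal F_\xi$ and $F:\mathbb R\to\mathbb R$ is Lipschitz, then $F\circ\theta\in\mathcal F_\xi$. In particular, $\mathcal F_\xi$ is closed under finite maxima and minima.*

**Proof.** The maps $P\mapsto P+c\theta(P)$ do not change $P$ on $[0,\xi]$, so they compose additively. Together with the remarks after Definition 4.3, this proves the first two assertions.

For the third, choose $\xi<s_1<s_2<\xi'<\min\operatorname{supp}c$. Take a smooth $c_1$ supported in $(\xi,\xi')$ and equal to $1$ on $[s_1,s_2]$. By Lemma 4.4, the three maps
$$P\mapsto P+Mc_1\theta(P),\qquad P\mapsto P+\frac c{s_2-s_1}\int_{s_1}^{s_2}F(P/M),\qquad P\mapsto P-Mc_1\theta(P)$$
are realizable. Applied in this order, they give
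$$P\mapsto P+\frac c{s_2-s_1}\int_{s_1}^{s_2}F\big(\theta(P)+P(x)/M\big)\,dx.$$
Let $M\to\infty$. ∎

## 5. On the set of solutions

The solution set of (1.3), (1.4) with bounded coefficients is closed in $AC_0$, so it is a Polish space. Without (U), this is the only restriction on its topology.

**Theorem 5.1.** *Let $\sigma$ be continuous and of at most linear growth.*

(a) *If (U) holds, then the solution set of (1.3), (1.4) is nonempty and compact in $AC_0$ for all coefficients in $L^\infty(K)$.*

(b) *If (U) fails and $X$ is any Polish space, possibly empty, then there are continuous coefficients, with $A_2=0$, for which the solution set is homeomorphic to $X$. This holds both for the norm of $AC_0$ and for the uniform norm.*

**Theorem 5.2.** *If $\sigma$ also satisfies (P), then the conclusion of Theorem 5.1(b) holds with $A_1=A_2=0$ and with $A_0,a,b\in C^\infty(K)$ vanishing to infinite order at $y=0$.*

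*For $X=\emptyset$, these coefficients can be chosen together with a function $B\in C^\infty[0,1]$, positive on $(0,1]$, so that the following holds. For no measurable control $u$ with $|u|\le1$ does the system*
$$z_{xy}=A_0z+a\,\sigma(z_x)+b+B(y)u \tag{5.1}$$
*have a solution satisfying (1.4) on any rectangle $[0,x_*]\times[0,y_*]\subset K$ with $x_*,y_*>0$.*

The proofs need three more lemmas. From now on, $\|\cdot\|$ denotes the $L^1$ norm.

**Lemma 5.3.** *Every Polish space is homeomorphic to a closed set $\mathcal C\subset L^1(0,1)$ consisting of characteristic functions.*

**Proof.** Every Polish space is homeomorphic to a closed subset of $\mathbb R^{\mathbb N}$ [10, Theorem 4.17]. Splitting each coordinate into its positive and negative parts, we may replace $\mathbb R^{\mathbb N}$ by $[0,\infty)^{\mathbb N}$.

For $t\ge0$, let $Q_t$ be the characteristic function of $\{x\in[0,1]:\sin((4+t)x)>0\}$. The map $t\mapsto Q_t$ is continuous and injective. As $t\to\infty$, $Q_t$ tends weakly to $1/2$ and so has no limit point in the $L^1$ norm. The map is therefore a closed embedding. Send $(t_n)_{n\ge1}$ to the function whose restriction to $[2^{-n},2^{1-n}]$ is a rescaled copy of $Q_{t_n}$. This is a closed embedding of $[0,\infty)^{\mathbb N}$. ∎

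Fix such a set $\mathcal C$ for $X$. Let $Q^{(s)}$ denote the function equal to $Q$ on $[0,s]$ and to $1/2$ on $(s,1]$. Put
$$\mathcal D=\big\{Q^{(s)}:Q\in\mathcal C\cup\{\tfrac12\},\ 0\le s\le1\big\},\qquad [P]_t=\max_{s\le t}\Big|\int_0^sP\Big|.$$
With $\psi(v)=\operatorname{dist}(v,\{0,1\})$, define the *defect*
$$\Delta_t(P)=\inf_{Q\in\mathcal D}[P-Q]_t+\int_0^t\psi(P). \tag{5.2}$$
It is nondecreasing in $t$ and $2$-Lipschitz on $L^1(0,t)$.

We also note the following fact. If $0\le Q_n\le1$, $Q$ is a characteristic function, and $[Q_n-Q]_1\to0$, then $Q_n\rightharpoonup Q$. Consequently,
$$\|Q_n-Q\|=\int_0^1(1-2Q)(Q_n-Q)\to0. \tag{5.3}$$

**Lemma 5.4.** *We have $\Delta_t\in\mathcal F_t$ for $t<1$. Moreover, $\Delta_1(P)=0$ if and only if $P\in\mathcal C$. If $\mathcal C=\emptyset$, then $\Delta_t(P)>0$ for all $P$ and all $t>0$.*

**Proof.** On bounded subsets of $L^\infty$, the maximum defining $[P-Q]_t$ is uniformly approximated by maxima over finite grids. By the Ascoli–Arzelà theorem, $\mathcal D$ is totally bounded for $[\cdot]_t$. So the infimum in (5.2) is uniformly approximated by finite minima. Lemmas 4.4 and 4.5 give $\Delta_t\in\mathcal F_t$.

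If $\Delta_1(P)=0$, then $P$ is a characteristic function. By (5.3), it is an $L^1$ limit of functions $Q_n^{(s_n)}\in\mathcal D$. Since $|P-\frac12|=\frac12$, we must have $s_n\to1$ and $Q_n\in\mathcal C$ for large $n$. Thus $P\in\mathcal C$. The converse is clear.

If $\mathcal C=\emptyset$, then $\Delta_t(P)=0$ would force both $P=\frac12$ and $\psi(P)=0$ a.e. on $[0,t]$. ∎

For $N\ge2$ and $0\le j<N$, let $I_j=(j/N,(j+1)/N)$. Choose $c_j\in C_c^\infty(I_j)$ equal to $1$ on $I_j$ outside a set of measure at most $N^{-2}$. Define
$$\theta_j(P)=\big(N^2\Delta_{j/N}(P)+j-2N\big)^+,\qquad T_NP=P-\tfrac12+2\sum_{j=0}^{N-1}(-1)^jc_j\theta_j(P). \tag{5.4}$$
By Lemmas 4.5 and 5.4, $\theta_j\in\mathcal F_{j/N}$. Hence $T_N$ is realizable: add the terms of the sum from right to left, and then translate. The restriction of $T_NP$ to $[0,x_*]$ depends only on that of $P$.

**Lemma 5.5.** *Let $P,P':[0,x_*]\to[-1,2]$ be measurable, and suppose that*
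$$|P'-1|\le\tfrac2N\ \text{ where }T_NP\ge\tfrac14,\qquad |P'|\le\tfrac2N\ \text{ where }T_NP\le-\tfrac14. \tag{5.5}$$
*Then:*

(i) $\Delta_{x_*}(P')\le100/N$;

(ii) *if $\Delta_{x_*}(P)\le1/N$, then $\|P'-P\|\le100/N$.*

**Proof.** Wherever $T_NP=P-\frac12$, we have
$$|P'-P|\le12\psi(P)+2/N. \tag{5.6}$$
This follows from (5.5) if $\psi(P)\le\frac14$, and from $|P'-P|\le3$ otherwise.

We consider only indices with $j/N\le x_*$. Under the hypothesis of (ii), all $\theta_j(P)$ vanish, and (5.6) gives the assertion.

For (i), let $J$ be the largest index with $\theta_J(P)=0$. It exists because $\theta_0=0$. The expression in parentheses in (5.4) increases by at least $1$ when $j$ increases by $1$. Hence $\theta_j=0$ for $j\le J$, and $\theta_j\ge1$ for $j\ge J+2$.

Put $t=J/N$. Then $\Delta_t(P)\le2/N$. By (5.6), $\int_0^t|P'-P|\le26/N$, so $\Delta_t(P')\le54/N$.

Let $r$ equal $1$ on the intervals $I_j$ with even $j$, and $0$ on the others. On $(t,x_*]$, condition (5.5) gives $|P'-r|\le2/N$ outside $I_J\cup I_{J+1}$ and a further set of measure at most $1/N$. Thus $\int_t^{x_*}|P'-r|\le8/N$. Also $\psi(r)=0$ and $|\int_t^s(r-\frac12)|\le1/N$ for all $s$. Since $Q\in\mathcal D$ implies $Q^{(t)}\in\mathcal D$, we conclude that
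$$\Delta_{x_*}(P')\le\Delta_t(P')+17/N\le100/N.\qquad∎$$

**Proof of Theorems 5.1 and 5.2.** Theorem 5.1(a) is a special case of Theorem 3.1. For the remaining assertions, assume first that $\sigma$ satisfies (H$_m$).

*Construction of the coefficients.* Put $y_k=2^{-k}$, and call $[0,1]\times[y_k,y_{k-1}]$ the $k$th strip. Let $\mathcal E$ be the set of measurable profiles with values in $[-1,2]$. We fill the strips inductively, from the top down. The $k$th strip will define a map $F_k:\mathcal E\to\mathcal E$ with an $L^1$ Lipschitz constant $\ell_k\ge1$.

Set $N_0=1$. Choose $\mathcal U_1$ so that its chains remain bounded by $\varepsilon_0$ after compression to height $1/4$. Choose a level $\lambda_0$ for $\mathcal U_1$. Suppose that $\mathcal U_k$, its level $\lambda_{k-1}$, and $F_1,\dots,F_{k-1}$ are known.

1. Choose an integer $N_k$ such that
$$N_k\ge100N_{k-1},\qquad N_k\ge100\cdot2^k\ell_1\cdots\ell_{k-1}. \tag{5.7}$$
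Let $\mu_k$ be the number $\mu_0$ of Lemma 4.2 for the level $\lambda_{k-1}$ and $\eta=1/N_k$.

2. Choose $0<\varepsilon_k\le\min\{\varepsilon_{k-1},2^{-k},\mu_k/(2L_0)\}$. Choose $\mathcal U_{k+1}$ so that its chains, compressed to height $2^{-k-1}$ or $2^{-k-2}$, have coefficients bounded by $\varepsilon_k$. If $m=\infty$, require the same of their derivatives up to order $k$.

3. Choose a level $\lambda_k\le\min\{2^{-k},\mu_k/4\}$ for $\mathcal U_{k+1}$. Take it so small that some chain in $\mathcal U_{k+1}$ realizes $T_{N_k}$ at scale $\lambda_k$, with $R=2$ and error $1/8$. Put this chain in the lower half of the $k$th strip.

4. In the upper half put a relay from $\mathcal U_k$ with $\Lambda=\lambda_{k-1}$, $\eta=1/N_k$, $\mu_0=\mu_k$ and $\mu=\lambda_k/8$.

For $P\in\mathcal E$, start from $p(\cdot,y_k)=\lambda_kP$ and define $F_kP=p(\cdot,y_{k-1})/\lambda_{k-1}$. At the middle of the strip,
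$$|p|\le2\lambda_k+L_0\varepsilon_k\le\mu_k,\qquad |p/\lambda_k-T_{N_k}P|\le\tfrac18.$$
By (4.1), $F_kP$ takes values in $[-1/N_k,1+1/N_k]$. Moreover, the pair $(P,F_kP)$ satisfies (5.5) for $N=N_k$, even with $1/N_k$ in place of $2/N_k$. Lemma 2.3 provides $\ell_k$, which completes the induction.

Below the middle of the $k$th strip, all coefficients are bounded by $\varepsilon_k$. If $m=\infty$, so are their derivatives up to order $k$. Hence they extend to functions in $C^m(K)$ that vanish at $y=0$, to infinite order if $m=\infty$.

*Every solution determines a point of $\mathcal C$.* Let $z$ be a solution, and put $P_k=z_x(\cdot,y_k)/\lambda_k$. By Lemma 2.1, $|z_x|\le L_0\varepsilon_k\le\mu_k$ at the middle of the $k$th strip. So (4.1) gives $P_{k-1}\in\mathcal E$ for every $k$, and therefore $P_{k-1}=F_kP_k$. Parts (i) and (ii) of Lemma 5.5 yield, in turn,
$$\Delta_1(P_k)\le\frac{100}{N_{k+1}}\le\frac1{N_k},\qquad\|P_{k-1}-P_k\|\le\frac{100}{N_k}. \tag{5.8}$$
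Thus $P_k$ converges in $L^1$ to some $Q$, with $\|P_k-Q\|\le200/N_{k+1}$ and $\Delta_1(Q)=0$. By Lemma 5.4, $Q\in\mathcal C$. In particular, there is no solution if $X=\emptyset$.

*The correspondence is bijective.* For $n\ge k$, put $F_{k,n}=F_{k+1}\circ\dots\circ F_n$, where $F_{k,k}$ is the identity. By (5.7),
$$\|P_k-F_{k,n}Q\|\le\ell_1\cdots\ell_n\|P_n-Q\|\le2^{-n}.$$
So $Q$ determines every $P_k$. By Lemma 2.3, it determines $z$.

Conversely, let $Q\in\mathcal C$. Lemma 5.5(ii) gives $\|F_{n+1}Q-Q\|\le100/N_{n+1}$. Hence
$$\|F_{k,n+1}Q-F_{k,n}Q\|\le2^{-n-1}.$$
The limits $P_k(Q)=\lim_nF_{k,n}Q$ therefore exist in $\mathcal E$, uniformly in $Q$. They are continuous in $Q$ and satisfy
$$P_{k-1}(Q)=F_kP_k(Q),\qquad\|P_k(Q)-Q\|\le2^{-k}. \tag{5.9}$$
The solutions in the strips with initial profiles $\lambda_kP_k(Q)$ fit together into one function $p$. Its derivative $p_y$ is bounded, and $|p(\cdot,y_k)|\le2\lambda_k\to0$. Thus $z_Q=Vp$ belongs to $AC_0$ and is a solution. By (5.9), the point it determines is $Q$.

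*The correspondence is a homeomorphism.* Let $Q_n\to Q$ in $\mathcal C$. By Lemma 2.3, $p_n(\cdot,y)\to p(\cdot,y)$ in $L^1$ for each $y>0$. Since $|p_n|\le1$, the right-hand sides of (2.1) converge in $L^1(K)$. So $z_{Q_n}\to z_Q$ in $AC_0$, and hence uniformly.

Conversely, let $z_{Q_n}\to z_Q$ uniformly. Then $[P_k(Q_n)-P_k(Q)]_1\to0$ for each $k$. By (5.9), $[Q_n-Q]_1\to0$. By (5.3), $Q_n\to Q$ in $L^1$.

*End of the proof of Theorem 5.1(b).* By Lemma 4.1(ii), the construction applies to $\sigma(p_0+\cdot)$ with $m=0$. Compress the resulting equation, with unknown $w$, into $\frac12\le y\le1$. Extend its coefficients by zero to $K$. Take a smooth $\varphi$ with $\varphi(0)=0$ and $\varphi=1$ on $[\frac12,1]$. The substitution $z=w+p_0x\varphi(y)$ gives an equivalent problem (1.3), (1.4) with the original $\sigma$ and continuous coefficients.

*End of the proof of Theorem 5.2.* By Lemma 4.1(i), the construction applies with $m=\infty$ and $A_1=0$. This proves the first assertion.

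Now let $\mathcal C=\emptyset$. By Lemma 2.3(ii), there is $\delta_k\in(0,\varepsilon_k]$ with the following property. A perturbation $|e|\le\delta_k$ of the $k$th strip, or of its upper half, changes the final profile by at most $\lambda_{k-1}/N_k$. Choose $B\in C^\infty[0,1]$ with $0<B\le\delta_k$ on $[y_k,y_{k-1}]$ for every $k$.

Suppose that (5.1), (1.4) has a solution on $[0,x_*]\times[0,y_*]$. For large $k$, define $P_k$ on $[0,x_*]$ as before. Lemma 2.1 and (4.1) again show that these profiles take values in $[-1,2]$. Also $|P_{k-1}-F_kP_k|\le1/N_k$, so the pair $(P_k,P_{k-1})$ satisfies (5.5). Hence (5.8) holds with $\Delta_{x_*}$ in place of $\Delta_1$. The limit $Q$ then has $\Delta_{x_*}(Q)=0$, contrary to Lemma 5.4. ∎

**Corollary 5.6.** *Let $\omega:[0,\infty)\to[0,\infty)$ be continuous, concave and nondecreasing, and let it vanish exactly at $0$. For $\sigma(p)=\omega(|p|)$, the following are equivalent:*

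(i) $\int_0^1dr/\omega(r)=\infty$;

(ii) *problem (1.3), (1.4) has a solution on $K$ for all coefficients in $L^\infty(K)$;*

(iii) *for all coefficients in $C^\infty(K)$, it has a solution on some rectangle $[0,x_*]\times[0,y_*]$ with $x_*,y_*>0$.*

**Proof.** By concavity, $|\sigma(p)-\sigma(q)|\le\omega(|p-q|)$, and $r\le\mathrm{const}\cdot\omega(r)$ on bounded sets. So (i) implies (U) by Osgood's theorem, and (ii) follows from Theorem 5.1(a). Clearly (ii) implies (iii). If (i) fails, then (P) holds, and Theorem 5.2 with $u=0$ shows that (iii) fails. ∎

**Remark 5.7.** In the example of Theorem 5.2 with $u=0$, truncate $z$ and $z_x$ to $[-1,1]$ on the right-hand side. Any solution of the truncated equation has $|z_{xy}|\le\frac14$, so the truncation is inactive. Thus (1.2), (1.4) can have no local absolutely continuous solution even when $f$ is scalar, bounded, uniformly continuous and independent of $z_y$.

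Theorem 5.2 also shows that a Bolza problem governed by (5.1) has no admissible process. This happens although the control set is compact and convex and the control enters linearly, with a coefficient that is positive almost everywhere.

## 6. On the wave equation and a physical interpretation

In the variables $t=x+y$ and $\xi=x-y$, the operator $\partial_x\partial_y$ is the wave operator. This leads to the following result.

**Corollary 6.1.** *For each $\gamma\in(0,1)$ there are $A,a,b\in C_c^\infty(\mathbb R^2)$, supported in $\{t\ge|\xi|\}$, such that the problem*
$$z_{tt}-z_{\xi\xi}=Az+a\,|z_t+z_\xi|^\gamma+b,\qquad z=0\ \text{ for }t<0, \tag{6.1}$$
*has no distributional solution with $z$ and $z_t+z_\xi$ integrable in any neighbourhood of the origin.*

**Proof.** Let $A_0,a_0,b_0$ be the coefficients given by Theorem 5.2 for $\sigma(p)=|p|^\gamma$ and $X=\emptyset$. Put $\zeta(x)=\int_0^xe^{-1/s}ds$ and
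$$A=\zeta'(x)A_0(\zeta(x),y),\quad a=\zeta'(x)^{1-\gamma}a_0(\zeta(x),y),\quad b=\zeta'(x)b_0(\zeta(x),y).$$
These functions vanish to infinite order on both axes. Extend them by zero across the axes, and cut them off away from the origin.

Suppose that $z$ solves (6.1) on a small square $|x|,|y|<r$. The right-hand side $l$ is integrable and vanishes outside the first quadrant. The function $v=z-\int_{-r}^x\int_{-r}^yl$ satisfies $v_{xy}=0$ and vanishes for $x+y<0$. Hence $v_x$ is independent of $y$ and must vanish. In the same way, $v=0$.

So $z$ is absolutely continuous on $[0,r]^2$ and satisfies (1.4). The function $w$ defined by $w(\zeta(x),y)=z(x,y)$ is then an absolutely continuous solution of $w_{xy}=A_0w+a_0|w_x|^\gamma+b_0$ with zero boundary values. This contradicts Theorem 5.2. ∎

Nonlinearities of this kind arise in the gas filter of [9] when the absorption follows a Freundlich isotherm. Let $c(x,t)$ be the concentration of gas in the stream, $s(x,t)$ the absorbed amount, and $v>0$ the constant speed of the flow. Consider the model
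$$vc_x+s_t=0,\qquad s_t=k_1(c^+)^\gamma-k_2s,\qquad c(0,t)=c_0,\quad s(x,0)=0,$$
where $k_1,k_2>0$ and $0<\gamma<1$. The potential defined by $z_x=-s$, $z_t=v(c-c_0)$ and $z(0,0)=0$ vanishes on both axes and satisfies
$$z_{xt}=-k_2z_x-k_1\big((c_0+z_t/v)^+\big)^\gamma. \tag{6.2}$$

The nonlinear term violates Osgood's condition. It is, however, nonincreasing in $z_t$, so the corresponding problem (3.1) has at most one solution. Theorem 3.1, with the variables interchanged, gives a solution of (6.2). It continues to do so after any bounded control and any feedback $A_0z$ with bounded $A_0$ are added.

By Theorem 5.2, an equation with the same nonlinearity $(p^+)^\gamma$ and unrestricted smooth coefficients may have no solution. The solvability of the filter model thus comes from the sign of the absorption term; continuity of the isotherm alone would not guarantee it.

## References

[1] C. H. Bennett, *Logical reversibility of computation*, IBM J. Res. Develop. **17** (1973), 525–532.

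[2] O. A. Danilova and A. S. Matveev, *Non-traditional conditions for the existence of an optimal control for the Goursat–Darboux equations*, Izv. Math. **62** (1998), 929–951.

[3] F. S. De Blasi and J. Myjak, *On the structure of the set of solutions of the Darboux problem for hyperbolic equations*, Proc. Edinburgh Math. Soc. **29** (1986), 7–14.

[4] K. Deimling, *A Carathéodory theory for systems of integral equations*, Ann. Mat. Pura Appl. **86** (1970), 217–260.

[5] A. N. Godunov, *Peano's theorem in Banach spaces*, Funct. Anal. Appl. **9** (1975), 53–55.

[6] L. Górniewicz, *Topological structure of solution sets: current results*, Arch. Math. (Brno) **36** (2000), 343–382.

[7] P. Hájek and P. Vivi, *Cross-sections of solution funnels*, J. Math. Anal. Appl. **433** (2016), 957–973.

[8] P. Hartman and A. Wintner, *On hyperbolic partial differential equations*, Amer. J. Math. **74** (1952), 834–864.

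[9] D. Idczak and S. Walczak, *On the existence of a solution for some distributed optimal control hyperbolic system*, Int. J. Math. Math. Sci. **23** (2000), 297–311.

[10] A. S. Kechris, *Classical Descriptive Set Theory*, Springer, New York, 1995.

[11] J. Kisyński, *Solutions généralisées du problème de Cauchy–Darboux pour l'équation $\partial^2z/\partial x\partial y=f(x,y,z,\partial z/\partial x,\partial z/\partial y)$*, Ann. Univ. Mariae Curie-Skłodowska Sect. A **14** (1960).

[12] J. Šremr, *Absolutely continuous functions of two variables in the sense of Carathéodory*, Electron. J. Differential Equations **2010**, No. 154, 1–11.

[13] S. Walczak, *Absolutely continuous functions of several variables and their application to differential equations*, Bull. Polish Acad. Sci. Math. **35** (1987), 733–744.

[14] W. Walter, *Differential and Integral Inequalities*, Springer, Berlin, 1970.

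[15] J. A. Yorke, *A continuous differential equation in Hilbert space without existence*, Funkcial. Ekvac. **13** (1970), 19–21.
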